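# Irreducible Rules: When Acyclic Decomposition Creates False Joint Causes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal slice, as defined by Datta, Garg, Kaynar and Sharma, groups together causes that act jointly. We ask whether a Boolean rule can always be broken into simpler structural equations without corrupting this grouping. For acyclic models whose exogenous variables enter only through the inputs, it cannot. For every $n\ge2$ we give monotone rules on $2n$ inputs such that every model with fewer than $2n$ parents per variable has, in some context, a slice joining two inputs that belong to no common minimal sufficient set. The model may have any size and any finite ranges. In contrast, binary gates can always preserve *which* inputs are causes. For the stricter task of reproducing the minimal sufficient sets exactly, we determine the number of parents needed for the rule of any connected graph with minimum degree at least 2 and girth at least 12.

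## 1 Introduction

Suppose that a payment needs the signatures of two managers, or of one manager and her own deputy. Nobody signs, and the payment fails. Whose omissions caused the failure together? A manager and her own deputy should never be named together, since once her signature is missing, his is irrelevant.

The causal histories of Datta et al. [2016] are designed to answer such questions. A history is a set of *causal slices*, which are minimal subgraphs of the causal network that suffice for the outcome. Paths in one slice count as joint causes. If we model the payment rule by a single equation, the slices give the expected answer. They also say nothing about intermediate steps, and tracing those steps is the purpose of a history.

**The problem.** Can every rule be decomposed into equations with fewer arguments, without creating joint causes that the rule itself does not have? We allow arbitrarily many intermediate variables, so this is a question of existence rather than efficiency.

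**Contributions.** We work with Boolean rules and acyclic models in which exogenous variables enter only through the inputs.

- Every rule has a model with binary gates whose slices contain exactly the inputs that belong to minimal sufficient sets (Theorem 6).
- Joint causation cannot always be preserved. The payment rule with $n\ge2$ managers requires a variable with $2n$ parents, as many as the rule has inputs. The same holds when "two managers" is replaced by any connected system of quorums of size at least 2. That system can then be read off the one large equation (Theorem 10).
- Consider the rule "two adjacent inputs are on", on a connected graph with minimum degree at least 2 and girth at least 12. We determine how many parents are needed to reproduce its minimal sufficient sets exactly (Theorem 12).

Acyclicity matters. With feedback, and with slices required to be acyclic, the rules of Theorem 10 do decompose into binary gates (Proposition 14).

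**Closely related work.** The theory of hazard-free circuits shows that every rule has a circuit that *misses* no minimal sufficient set [Huffman, 1957; Jukna, 2021]. We ask for a model that *adds* no false explanation. To our knowledge, this question has not been considered for both outcomes of a rule at once. Section 4 gives a fuller comparison.

## 2 Desiderata for a decomposition

In an AND/OR circuit, a slice keeps all parents of a true AND or a false OR. It keeps one false parent of a false AND, and one true parent of a true OR.

**Example 1** (A harmless decomposition)**.** Compute the majority of three votes as $(X\wedge Y)\vee(Z\wedge(X\vee Y))$. In every context, each slice contains exactly two votes, both on the winning side.

**Example 2** (False joint causes)**.** With two managers $C_1,C_2$ and deputies $D_1,D_2$, the payment rule is
$$(D_1\wedge C_1)\vee(C_1\wedge C_2)\vee(C_2\wedge D_2).$$
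When nobody signs, the minimal sufficient sets are $\{C_1,C_2\}$, $\{C_1,D_2\}$ and $\{D_1,C_2\}$. Yet the displayed circuit has a slice that picks $D_1$ at the first AND and $C_1$ at the second. The equivalent circuit
$$(C_1\vee C_2)\wedge(C_1\vee D_2)\wedge(D_1\vee C_2)$$
repairs this. When everybody signs, however, it has a slice containing both deputies.

**Example 3** (A larger rule can be easier)**.** The circuit
$$(X_2\wedge(X_1\vee X_3))\vee(X_4\wedge(X_3\vee X_5))$$
has only correct slices. Setting $X_5=0$ gives the rule of Example 2. The obstruction therefore cannot be described by forbidden restrictions.

**Summary.** Ideally, the input sets of the slices are exactly the minimal sufficient sets. At the least, a slice should not join two inputs that no minimal sufficient set joins. Our main theorem shows that even the weaker demand can be impossible to meet.

## 3 Definitions and results

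### 3.1 Model

A *rule* is a nonconstant function $f:\{0,1\}^N\to\{0,1\}$. A *decomposition* of $f$ is a finite acyclic structural equations model with the following properties.

1. It has *inputs* $X_1,\dots,X_N$ with equations $X_i\leftarrow U_i$, where the $U_i$ are Boolean exogenous variables.
2. No other equation mentions an exogenous variable.
3. A Boolean *output* $O$ equals $f(X_1,\dots,X_N)$ in every context.

The remaining variables may have any finite ranges and any equations. We identify a context with a vector $x\in\{0,1\}^N$. Edges and paths run from parents to children. The *fan-in* is the largest number of parents of a variable. The *direct model*, $O\leftarrow f(X_1,\dots,X_N)$, has fan-in $N$.

Fix a context. A set of parents of $V$ is *sufficient* if fixing their actual values makes the equation for $V$ constant. A *basis* of $V$ is a minimal sufficient set of parents. The only basis of an input is empty.

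For the event $O=f(x)$, Definition 5 of Datta et al. [2016] reads as follows. A *slice* is a minimal subgraph that contains $O$ and in which the incoming edges of each vertex come from a sufficient set of parents. Its *support* is the set of inputs that it contains.

A *selection* chooses a basis for every variable. It *generates* the subgraph obtained by starting from $O$ and repeatedly adding the edges from the chosen basis of each vertex reached.

**Lemma 4.** The slices in context $x$ are exactly the subgraphs generated by selections. If $y$ agrees with $x$ on the support of a slice $G$, then $f(y)=f(x)$ and $G$ is also a slice in context $y$.

*Proof.* Every subgraph that meets the two conditions on a slice contains a generated subgraph. A generated subgraph meets both conditions. Any subgraph of it that also meets them contains $O$ and keeps all incoming edges of its own vertices, so it is the whole graph.

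For the second claim, induction in topological order shows that each vertex of $G$ has the same value in $x$ and $y$. Whether a set is a basis depends only on the values of its members. □

Replacing a wide AND or OR by a tree of binary gates on fresh variables does not change the family of supports. We use wide gates freely in constructions.

### 3.2 Faithful and exact decompositions

A *reason* at $x$ is a minimal set of inputs whose values in $x$ determine $f$. The reasons are the supports of the slices of the direct model. Two distinct inputs are *joint at $x$* if some reason at $x$ contains both.

**Definition 5** (Faithful, exact)**.** A decomposition is *faithful* if, in every context, any two distinct inputs in the same slice are joint. It is *exact* if, in every context, the supports of its slices are precisely the reasons.

Exact decompositions are faithful, and the direct model is exact. We first show how much binary gates can preserve.

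**Theorem 6.** Every rule $f$ has a decomposition into NOT gates and binary AND and OR gates such that, in every context $x$:

1. every reason is the support of a slice;
2. every support is a union of reasons;
3. if $f(x)=1$, every support is a single reason.

In particular, an input lies in some slice if and only if it belongs to some reason.

*Proof.* Let $T$ range over the prime implicants of $f$ and $Z$ over its prime implicates. The reasons at $x$ are the variable sets of the true $T$ if $f(x)=1$, and of the false $Z$ if $f(x)=0$. Each $T$ and $Z$ share a literal $\ell=\ell(T,Z)$, since otherwise we could make $T$ true and $Z$ false. Let $F$ be any circuit for $f$, and put
$$K_{T,Z}\leftarrow \ell\vee(\neg\ell\wedge Z),\qquad G_T\leftarrow (T\vee\neg F)\wedge\bigwedge_Z K_{T,Z},\qquad O\leftarrow\bigvee_T G_T .$$
The variable $K_{T,Z}$ has the same value as $Z$.

If $f(x)=1$, then $G_T$ has the value of $T$, so $O=1$. A slice chooses one true $G_T$. Its first factor is explained only by $T$, and each $K_{T,Z}$ only by a literal of $T$. The support is the variable set of $T$.

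If $f(x)=0$, each $G_T$ is false and its first factor is true. A slice chooses a false $K_{T,Z}$ for each $T$, and this choice contributes exactly the variables of $Z$. Choosing the same $Z$ throughout gives any desired reason. □

This model may have exponential size. Its slices can be too large when $f(x)=0$, because different gates $G_T$ may choose different clauses. We now show that this defect cannot always be removed.

### 3.3 Properties of faithful decompositions

In this subsection, $f$ is monotone and the decomposition is faithful. Write $\mathbf 1$ and $\mathbf 0$ for the all-one and all-zero contexts, and call their slices *1-slices* and *0-slices*. The reasons at $\mathbf 1$ are the *minterms*. The reasons at $\mathbf 0$ are the *maxterms*, which are the minimal sets meeting every minterm. We assume that no input belongs to every maxterm.

Let $e$ be a minterm. In the context where exactly the inputs in $e$ are on, $e$ is the only reason. By faithfulness, a slice there has support $e$, and by Lemma 4 it is a 1-slice. Fix such a slice $S_e$. Dually, for each maxterm $b$, fix a 0-slice $H_b$ with support $b$.

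We use the following terms.

- A variable is *contested* if its values at $\mathbf 1$ and $\mathbf 0$ differ.
- An edge is *shared* if it lies in some 1-slice and in some 0-slice.
- We write $Y\preceq V$ if a path of shared edges, possibly of length zero, leads from $Y$ to $V$.

**Lemma 7** (Crossing)**.** Suppose that a contested variable $V$ lies in a 1-slice $S$ and a 0-slice $H$. Then $S\cap H$ contains a path of contested variables from an input to $V$.

*Proof.* If $V$ is not an input, its bases in $S$ and $H$ have a contested parent in common. Otherwise one assignment to the parents would agree with both bases, and the equation would take two values on it. Repeat the argument at that parent. □

For each $z$ in a minterm $e$, some maxterm meets $e$ exactly in $z$, because the complement of $e\setminus\{z\}$ meets every minterm. The dual statement also holds. Lemma 7 at $O$ therefore gives:

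$(*)$ *If the support of a 0-slice or 1-slice is a reason, then each of its inputs has a path of shared edges to $O$ inside that slice.*

An *entry path* into a slice $G$ is a path of shared edges that starts at an input outside $G$ and meets $G$ only in its last vertex. If an input $z\notin G$ satisfies $z\preceq P$ with $P\in G$, then some entry path leads from $z$ to a vertex $W\preceq P$.

**Lemma 8** (Rerouting)**.** Let $G$ be a 0-slice or 1-slice with an entry path from $z$ to $W$. In the same context there is a slice $G'$ containing $z$, such that $G$ and $G'$ have the same paths to $O$ that avoid $W$. If both supports are reasons, they differ only in inputs $y\preceq W$.

*Proof.* Take a selection generating $G$. At each vertex of the entry path after $z$, choose instead a basis containing the preceding vertex. Such a basis exists because the edge is shared. The only vertex of $G$ whose choice changes is $W$. Thus $W$ is still reached from $O$, and so is $z$. Paths that avoid $W$, read backwards from $O$, use only unchanged choices.

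An input lying in just one of the two slices has a shared path to $O$ in that slice, by $(*)$. This path must contain $W$. □

Call a variable *unavoidable* if it is contested and lies in every 0-slice. The output is unavoidable, and no input is. Fix a topological order. The *anchor* $a_e$ of a minterm $e$ is the earliest unavoidable vertex of $S_e$. The vertices of $S_e$ that precede it are *early for $e$*.

If $e\cap b=\{z\}$ for a maxterm $b$, Lemma 7 gives a path from $z$ to $a_e$ in $S_e\cap H_b$. We call it a *crossing path* for $e$ and $H_b$. Its only unavoidable vertex is its last. Its next-to-last vertex is its *feeder*, which is a parent of $a_e$ and is early for $e$.

For an input $z\notin e$, let $e[z]$ be the set of members of $e$ that are not joint with $z$ at $\mathbf 1$.

**Lemma 9.** Let $P,P'$ be early for $e$, and let $z,z'\notin e$ be inputs with $z\preceq P$ and $z'\preceq P'$.

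1. We have $e[z]\ne e$, and $y\preceq P$ for every $y\in e[z]$.
2. If $e[z]\cup e[z']=e$, then $z$ and $z'$ are joint at $\mathbf 1$.

*Proof.* Say that $W$ *dominates* $y$ if every path in $S_e$ from $y$ to $O$ contains $W$. By Lemma 8 and faithfulness, the end of any entry path from $z$ into $S_e$ dominates all of $e[z]$.

On the other hand, no early vertex dominates all of $e$. Such a vertex would lie on the path to $O$ that Lemma 7 gives for each 0-slice, so it would be unavoidable.

Take entry paths $\rho$ from $z$ to $W\preceq P$ and $\rho'$ from $z'$ to $W'\preceq P'$. Both $W$ and $W'$ are early. The two observations and $(*)$ prove part 1.

For part 2, suppose first that $\rho$ and $\rho'$ meet. Following $\rho$ and then $\rho'$ gives an entry path from $z$ to $W'$. Then $W'$ dominates $e[z]\cup e[z']=e$, which is impossible. So the paths are disjoint.

Some $y\in e$ has a path to $O$ in $S_e$ that avoids $W$. Then $y\notin e[z]$, so $y\in e[z']$, and that path contains $W'$. Hence $W'$ has a path to $O$ in $S_e$ that avoids $W$. Symmetrically, $W$ has one that avoids $W'$. Rerouting along $\rho$ and $\rho'$ simultaneously therefore gives a 1-slice containing both $z$ and $z'$. □

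### 3.4 Irreducible rules

Let $g$ be a monotone rule on *managers* $C_1,\dots,C_n$. Call its minterms *quorums*, and identify them with subsets of $[n]$. A set $I\subseteq[n]$ is *losing* if it contains no quorum. Add a *deputy* $D_i$ for each manager, and define
$$f_g=g(C_1,\dots,C_n)\vee\bigvee_{i=1}^n(C_i\wedge D_i).$$

**Theorem 10.** Suppose that every quorum has at least two members and that the quorums form a connected hypergraph on all of $[n]$. Then every faithful decomposition of $f_g$ has a variable $a$ with the following properties.

1. It has at least $2n$ parents.
2. There are disjoint nonempty sets $L_1,\dots,L_n$ of its parents such that a set $I$ is losing if and only if some basis of $a$ at $\mathbf 0$ meets $L_i$ for every $i\in I$.

Thus the direct model has the least possible fan-in. The payment rule is the case in which the quorums are all pairs.

*Proof.* The minterms of $f_g$ are the quorums and the pairs $e_i=\{C_i,D_i\}$. The maxterms are the sets
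$$\{D_i:i\in I\}\cup\{C_i:i\notin I\},\qquad I\text{ losing}.$$
Write $H_I$ for the corresponding 0-slice. No input belongs to every maxterm, so Section 3.3 applies. Faithfulness gives:

(F) No 0-slice contains both $C_i$ and $D_i$.

At $\mathbf 1$, the deputy $D_i$ is joint only with $C_i$. Lemma 9 therefore gives two further facts.

(a) Let $P$ be early for $e_i$. Then $D_j\not\preceq P$ for $j\ne i$. Moreover, if $z\preceq P$ for some input $z\ne C_i$, then $D_i\preceq P$.

(b) Let $P$ be early for a quorum $E$, and suppose that $D_j\preceq P$ with $j\in E$. Then $C_i\preceq P$ and $D_i\not\preceq P$ for all $i\in E\setminus\{j\}$.

*Step 1: All minterms have the same anchor.* Fix a quorum $E$ and $j\in E$, and let $I=E\setminus\{j\}$. Let $\pi$ be a crossing path for $E$ and $H_I$. It starts at $C_j$. Call its feeder $P$.

We claim that $D_j\not\preceq P$. Suppose otherwise, and choose $i\in I$. By (b), $C_i\preceq P$. Reroute $H_I$ at some $W\preceq P$ so as to include $C_i$. By (F), the new slice loses $D_i$. Hence the shared path from $D_i$ to $O$ in $H_I$ contains $W$. This gives $D_i\preceq P$, contradicting (b).

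Now let $\sigma$ be a crossing path for $e_j$ and $H_{\{j\}}$. It starts at $D_j$. By the claim, no vertex of $\pi$ before $a_E$ lies on $\sigma$. If $a_E\ne a_{e_j}$, then $a_E$ is not on $\sigma$ either, because the only unavoidable vertex of $\sigma$ is $a_{e_j}$.

The two paths are then disjoint, so one selection at $\mathbf 0$ can follow both. Its slice contains both anchors, since they are unavoidable. It therefore contains $C_j$ and $D_j$, contradicting (F).

Hence $a_E=a_{e_j}$ whenever $j\in E$. By connectivity, all anchors equal one variable $a$.

*Step 2: Counting parents.* Let $L_i$ consist of the parents $P$ of $a$ in $S_{e_i}$ with $D_i\preceq P$. It contains the feeder of a crossing path for $e_i$ and $H_{\{i\}}$. By (a), the sets $L_i$ are disjoint.

For each $i$, choose a quorum $E\ni i$ and put $I=E\setminus\{i\}$. Let $Q_i$ be the feeder of a crossing path for $e_i$ and $H_I$. This path starts at $C_i$.

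Suppose that $D_i\preceq Q_i$. Reroute $H_I$ at some $W\preceq Q_i$ so as to include $D_i$. For $j\in I$, the shared path from $D_j$ to $O$ in $H_I$ avoids $W$, by (a). So the new slice contains $D_j$ for all $j\in E$. By (F), its support misses the quorum $E$, contradicting Lemma 7.

Thus $D_i\not\preceq Q_i$. By (a), $C_i$ is the only input $z$ with $z\preceq Q_i$. The parents $Q_1,\dots,Q_n$ are therefore distinct and lie outside all the $L_j$. This proves part 1.

*Step 3: Recovering $g$.* If $I$ is losing, the basis of $a$ in $H_I$ contains, for each $i\in I$, the feeder of a crossing path for $e_i$ and $H_I$. That feeder belongs to $L_i$.

Conversely, suppose that a basis at $\mathbf 0$ contains some $P_i\in L_i$ for each $i\in I$. Choose shared paths from $D_i$ to $P_i$. By (a), they are pairwise disjoint. A selection that uses this basis and follows these paths generates a 0-slice containing $D_i$ for every $i\in I$. By (F), it contains no $C_i$ with $i\in I$. Its support meets every quorum, so $I$ is losing. □

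Since wide AND and OR gates reduce to binary ones, no $f_g$ in Theorem 10 has a faithful AND/OR/NOT decomposition. Part 2 can also exclude much richer gates.

**Corollary 11.** Let $g=(C_1\wedge C_2)\vee(C_2\wedge C_3)\vee(C_3\wedge C_4)$. Then $f_g$ has no faithful decomposition whose variables are Boolean and whose equations are symmetric functions of their parents, of any arity.

*Proof.* Let the *type* of $i$ be the set of values taken at $\mathbf 0$ by the members of $L_i$. There are three possible types, so two managers $i\ne j$ share one.

Suppose that $I$ is losing, with $i\in I$ and $j\notin I$. Take a basis $A$ as in part 2. Choose $P\in A\cap L_i$ and $P'\in L_j$ with the same value. By symmetry of the equation, exchanging $P$ and $P'$ maps $A$ to a basis. This basis shows that $(I\setminus\{i\})\cup\{j\}$ is losing. The same holds with $i$ and $j$ reversed, so $g$ is invariant under exchanging them. But $g$ has no such symmetry. □

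### 3.5 Rules on sparse graphs

For exact decompositions, the obstruction also appears without deputies. Let $\Gamma$ be a graph whose $N$ vertices are the inputs, and let $f_\Gamma$ be 1 when two adjacent inputs are on. Write $\Gamma(v)$ and $\Gamma(J)$ for neighborhoods, and put $\Gamma[v]=\Gamma(v)\cup\{v\}$.

**Theorem 12.** Let $\Gamma$ be connected, with minimum degree at least 2 and girth at least 12. The least fan-in of an exact decomposition of $f_\Gamma$ is
$$\min_{J\text{ independent}}\bigl(N-|J|+|\Gamma(J)|\bigr).$$
In particular, it is $N$ when $\Gamma$ is regular.

*Proof.* The minterms are the edges. The maxterms are the minimal vertex covers, which are the complements of maximal independent sets $I$. No minimal cover contains a whole set $\Gamma[v]$.

*Upper bound.* Fix an independent set $J$. For $v\in\Gamma(J)$, let $Y_v$ be the OR of the inputs in $\Gamma(v)\cap J$, built from binary gates. Introduce a variable $A$ whose parents are the inputs outside $J$ and the variables $Y_v$.

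A *1-pattern* is an edge outside $J$ or a pair $\{v,Y_v\}$. For each maximal independent set $I$, the parents that involve no input of $I$ form a *0-pattern*. Every 1-pattern meets every 0-pattern. Set $A=1$ if some 1-pattern is all on, $A=0$ if some 0-pattern is all off, and $A=2$ otherwise. Let $O=1$ exactly when $A=1$.

In every context, $A=f_\Gamma$. Setting the parents outside a basis to $1-A$ shows that every basis of $A$ is a pattern. A 1-pattern yields an edge as support. The 0-pattern of $I$ yields a vertex cover avoiding $I$, which must be the complement of $I$. So every support is a reason.

Conversely, each reason is the only reason in some context. It is a support there, and by Lemma 4 it is a support wherever it is a reason. The decomposition is exact.

*Lower bound.* Take an exact decomposition. Write $H_I$ for the fixed 0-slice whose support is the complement of $I$.

*Step 1: Centers.* Let $P$ be early for an edge $e$, and let $z\preceq P$ be an input outside $e$. By Lemma 9(1) and the absence of triangles, $z$ is adjacent to exactly one endpoint of $e$, and the other endpoint $y$ satisfies $y\preceq P$. If such inputs occurred at both endpoints, Lemma 9(2) would give a 4-cycle.

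So $e$ has an endpoint $c_e$, its *center*, with the following property. For every early $P$, all inputs $z\preceq P$ lie in $\Gamma[c_e]$. If one of them is outside $e$, then the endpoint $y\ne c_e$ also satisfies $y\preceq P$.

*Step 2: Feeders that force an input.* For an ordered edge $(u,v)$, with $e=\{u,v\}$, define a *seed* as follows.

- If $c_e=v$, take $v$ and, for each $t\in\Gamma(v)$, one neighbor of $t$ other than $v$.
- If $c_e=u$, choose $s\in\Gamma(v)\setminus\{u\}$. Take $v$ and, for each $t\in\Gamma(s)\setminus\{v\}$, one neighbor of $t$ other than $s$.

Seeds are independent by the girth assumption. Let $I$ be any maximal independent set containing a seed. Let $P$ be the feeder of a crossing path for $e$ and $H_I$. This path starts at $u$.

We claim that $v\not\preceq P$. Otherwise, Lemma 8 gives a minimal cover $B$ that contains $v$ and differs from the complement of $I$ only inside $\Gamma[c_e]$.

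- If $c_e=v$, the other seed vertices remain outside $B$. This forces $\Gamma[v]\subseteq B$.
- If $c_e=u$, the set $\Gamma[s]\setminus\{v\}$ is disjoint from both $I$ and $\Gamma[u]$. Hence $\Gamma[s]\subseteq B$.

Both conclusions contradict minimality, which proves the claim.

Write $\mathrm{In}(P)$ for the set of inputs $z\preceq P$. The claim has two consequences.

(c) Every 0-slice containing $P$ contains $u$. This follows from Lemma 7 applied at $P$, with the 1-slice $S_e$.

(d) If $c_e=u$, then $\mathrm{In}(P)=\{u\}$. If $c_e=v$, then $u\in\mathrm{In}(P)\subseteq\Gamma(v)$. This follows from Step 1.

*Step 3: All edges have the same anchor.* Suppose that adjacent edges $st$ and $tt^*$ have different anchors, and let $a$ be the anchor of $tt^*$. For every other neighbor $r$ of $s$, choose $r^*\in\Gamma(r)\setminus\{s\}$.

Choose a seed for $(r,r^*)$ for every $r\in\Gamma(s)$, including $r=t$. The ball of radius 5 around $s$ induces a tree. The seed for $(r,r^*)$ lies in the branch through $r$, except that it may contain $s$, and it contains no neighbor of $s$. The union of the seeds is therefore independent. Extend it to a maximal independent set $I'$. Also choose a maximal independent set $I$ containing $t$ and all $r^*$ with $r\ne t$.

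Take a selection generating $H_I$, and replace its basis at $a$ by the basis used in $H_{I'}$. The resulting 0-slice $H$ contains every anchor. We check that it contains $\Gamma[s]$.

- If $rr^*$ has anchor $a$, then $H$ contains the feeder for $rr^*$ and $H_{I'}$. By (c), it contains $r$. This case includes $r=t$.
- If $rr^*$ has another anchor, its crossing path in $H_I$ starts at $r$ and avoids $a$. So this path lies in $H$.
- The crossing path for $st$ and $H_I$ starts at $s$ and avoids $a$. It too lies in $H$.

This contradicts exactness. By connectivity, all edges have the same anchor $a$.

*Step 4: Counting parents.* Let $J$ be the set of vertices $u$ for which no parent $P$ of $a$ has $\mathrm{In}(P)=\{u\}$. By (d), $J$ contains no center, so it is independent. The vertices outside $J$ account for $N-|J|$ distinct parents.

For each $v\in\Gamma(J)$, apply (d) to $(u,v)$ with $u\in J$ adjacent to $v$. This gives a parent $P$ with $\mathrm{In}(P)\subseteq\Gamma(v)$ and $|\mathrm{In}(P)|\ge2$. Different vertices $v$ give different parents, since $\Gamma$ has no 4-cycle. Thus $a$ has at least $N-|J|+|\Gamma(J)|$ parents.

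Finally, in a regular graph $|\Gamma(J)|\ge|J|$, with equality for $J=\emptyset$. □

### 3.6 Handling preemption and feedback

Our definition of a decomposition restricts exogenous variables and forbids cycles. Theorem 10 needs both restrictions.

**Remark 13** (Exogenous switches)**.** Datta et al. model preemption by equations of the form $O\leftarrow$ if $R$ then $A$ else $B$, with $R$ exogenous. Let $A$ be the output of the model in Theorem 6. Let $B$ be the negated output of the corresponding model for $\neg f$. In every context with $R=f(x)$, the supports are exactly the reasons. The switch must be given the outcome in advance, however. With any fixed setting of $R$, Theorem 10 applies again.

Now allow cycles, under the usual condition for cyclic combinational circuits [Malik, 1994]. In every context, repeatedly evaluating variables whose known parents are sufficient must determine all values. Define a slice as a minimal *acyclic* subgraph satisfying the two conditions of Section 3.1, so that no event explains itself.

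**Proposition 14.** With cycles allowed in this sense, every rule $f_g$ in Theorem 10 has an exact decomposition into NOT gates and binary AND and OR gates.

*Proof.* Let $B$ be the negated output of an acyclic circuit for $f_g$. With $E$ ranging over quorums, put
$$V_i\leftarrow C_i\wedge D_i',\qquad D_i'\leftarrow D_i\vee\Bigl(B\wedge\bigvee_{E\ni i}V_E\Bigr),$$
$$V_E\leftarrow\bigwedge_{i\in E}C_i',\qquad C_i'\leftarrow C_i\vee(B\wedge V_i),\qquad O\leftarrow\bigvee_iV_i\vee\bigvee_EV_E .$$
If $f_g=1$, then $B=0$, so $C_i'=C_i$ and $D_i'=D_i$. All values are determined, and each slice has a minterm as support.

If $f_g=0$, then $B=1$. Evaluation first gives $V_i=C_i'=0$ for the managers with $C_i=0$. It then gives $V_E=0$ for every quorum, and then $D_i'=D_i$. Finally it gives $V_i=0$ for the remaining managers, which determines all other values.

A slice for $O=0$ contains every $V_i$ and $V_E$, and does not contain $B$. Suppose that it contains $D_i$. Then $V_i$ uses the basis $\{D_i'\}$, so $C_i$ could enter only through $C_i'$, chosen by some $V_E$ with $i\in E$. This would close the cycle
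$$V_E\rightsquigarrow D_i'\rightsquigarrow V_i\rightsquigarrow C_i'\rightsquigarrow V_E,$$
where intermediate gates are omitted. So the support contains at most one of $C_i,D_i$ for each $i$.

The second claim of Lemma 4 still holds, because slices are acyclic. The support therefore meets every minterm, and so it is a maxterm. Every reason occurs as a support, by the argument used for the upper bound in Theorem 12. □

## 4 Relationship with other approaches

**NESS causation.** Membership in a reason is the NESS test [Wright, 1985] applied to the whole rule. Datta et al. [2016] apply that test one equation at a time, and Beckers [2021] defines causation through chains of such steps. Theorem 6 shows that the two uses of the test can always be made to identify the same inputs. Theorem 10 shows that they cannot always be made to group those inputs alike. Halpern [2016] shows that adding variables can change causal verdicts. For our rules, every acyclic decomposition with smaller fan-in changes a verdict about joint causation.

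**Hazard-free circuits.** Huffman [1957] showed that every Boolean function has a hazard-free circuit. Extending Eichelberger [1965], Jukna [2021] proved that a De Morgan circuit is hazard-free exactly when it syntactically produces all prime implicants and all prime implicates. Ikenmeyer et al. [2019] proved that this can cost exponentially many gates.

Part 1 of Theorem 6 is the counterpart of Huffman's result, while parts 2 and 3 also control the additional explanations. The guarded gate in its proof is the familiar encoding of preemption [Halpern and Pearl, 2005]. In a De Morgan circuit, the literals of a slice form a produced term or clause. Theorem 10 therefore implies that no such circuit for $f_g$, of any size, produces *only* prime implicants and *only* prime implicates.

**Read-once formulas and games.** The rule in Example 2 is a classical obstruction to read-once formulas [Gurvich, 1977; Karchmer et al., 1993]. That theory does not decide faithfulness, as Examples 1 and 3 show. Lemma 7 is the path-following argument of Karchmer and Wigderson [1990]. Our lower bounds come from combining choices at different anchors, which is why they do not depend on the size of the model.

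**Cyclic circuits.** Rivest [1977] showed that feedback can reduce the number of gates in a monotone circuit. In Proposition 14, feedback provides a property that no acyclic circuit of binary gates has at any size.

## 5 Conclusion and future work

Binary gates can always preserve which inputs cause an outcome. For some simple rules, however, an acyclic model can avoid false joint causes only by keeping an equation with as many arguments as the whole rule. In those cases a false joint cause in a finer model cannot be blamed on a poor choice of intermediate variables.

We have not characterized all rules that admit faithful decompositions of bounded fan-in. In particular, we do not know the least fan-in of an exact decomposition of majority voting. We also do not know whether feedback makes exact decomposition into binary gates possible for every rule.
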